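# Nuisance-Free Tests for the Stationarity Assumption in Sequential Decision Making: Exact Size and Sharp Detection Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Offline reinforcement learning usually assumes that the transition and reward functions do not change over time. Wang, Shi and Wu (2023) proposed a doubly robust test of this assumption. Its size tends to the nominal level $\alpha$ if the sampled chain is stationary and geometrically ergodic and two nuisance functions are estimated fast enough. We show that stationarity of the sampled chain alone gives size exactly $\alpha$, in finite samples and on any state space. We then determine the best power compatible with this guarantee. With $N\ge2$ trajectories of length $T$, $B$ test functions and an unknown mixing time $\ell$ under the alternative, the smallest detectable abrupt change $\delta$ satisfies
$$\delta^2\asymp\frac{\ell}{T}\Big(\alpha^{-1/(N-1)}-1+\frac{\log B}{N}\Big).$$
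For gradual changes and bounded $B$, the exponent $1/(N-1)$ doubles. One test attains both boundaries. For known behavior policies that change over time, we give a second finite-sample test and prove that its slower rate is unavoidable.

## 1. Introduction

Offline reinforcement learning (RL) pools transitions recorded at different times. Pooling is justified when the underlying Markov decision process (MDP) is time-homogeneous, so this assumption should be checked before a policy is learned. Wang, Shi and Wu (2023), henceforth WSW, developed a doubly robust CUSUM test for the purpose. Their main result, Theorem 3.6, states that its size is $\alpha+o(1)$ as the number of subjects $N$ or the horizon $T$ diverges. The theorem assumes overlap (their condition C3.2), a strictly stationary chain (C3.3), geometric ergodicity (C3.4), and nuisance errors whose product is polynomially smaller than $(NT)^{-1/2}$ (C3.5). It also needs a variance lower bound and at most polynomially many test functions. It makes no statement about power.

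**Motivations** Condition C3.5 concerns total variation errors of estimated transition and state-action densities. Such rates are hard to attain, and to verify, in the high-dimensional problems that the test targets. Moreover, some studies follow only a few subjects, and a test repeated over many windows must be run at a small level. An $o(1)$ error does not say what is possible there.

**Related work** Li et al. (2022) prove asymptotic size and power for a sieve-based test of the optimal Q-function. Bugni, Bunting and Ura (2020) and Nair and Janson (2023) obtain finite-sample tests by rearranging observed transitions. These rearrangements need repeated states, which continuous data do not supply. The marginal homogeneity tests of Bugni, Bunting and Ren (2024) allow arbitrary serial dependence as $N\to\infty$, and their finite-sample guarantee assumes exchangeability over time.

The closest ideas concern time shifts. Walter, Wright and Nobel (2015) use cyclic shifts to detect features shared by independent stationary sequences, with asymptotic validity. Harris (2020) shows that truncated shifts give a conservative finite-sample test of independence under stationarity alone; see also Liang et al. (2025). Our calibration is a randomized form of this idea. Our lower bounds hide information in the fine digits of a continuous variable, as Shah and Peters (2020) do. Section 4 adapts the partial-history weighting of Hu and Wager (2023).

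**Our contributions** Methodologically, we replace the multiplier bootstrap by random cropping. This removes C3.2, C3.4, C3.5 and the side conditions from the size theorem, and turns $\alpha+o(1)$ into $\alpha$ (Theorem 3.2). That argument is short. Theoretically, the main work is to find the detection boundary as a joint function of $N,T,\alpha,B$ and $\ell$ (Theorems 3.3 and 3.4), which to our knowledge is new. Finally, we treat changing behavior policies, which lie outside the hypotheses of WSW's theorem, with matching upper and lower rates (Theorem 4.3).

## 2. Preliminaries

### 2.1. Data and Problem Formulation

We observe $N$ i.i.d. trajectories of transitions $X_{i,j}=(S_{i,j},A_{i,j},S_{i,j+1})$, $0\le j<T$. The reward is part of the next state, and $p_j$ denotes the transition kernel at time $j$. The null hypothesis is
$$H_0:\ p_0=p_1=\dots=p_{T-1}.$$

Fix an integer block length $m\le T/2$ and put $K=\lfloor T/m\rfloor$. The ratio $1/K$ plays the role of WSW's boundary parameter and is treated as a constant. Time intervals are sets of integers. For $0\le k<K$, define
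$$I_k=[km,(k+1)m),\qquad \mu_kf=\frac1m\sum_{j\in I_k}\mathbb Ef(X_{1,j}).$$
Let $\mathcal F=\{\pm f_1,\dots,\pm f_B\}$ consist of test functions of a transition with values in $[-1,1]$. They may be random, or learned from additional subjects. In either case we condition on them.

The *Dobrushin coefficient* of a Markov kernel $P$ is $\sup_{s,s'}d_{TV}\{P(s,\cdot),P(s',\cdot)\}$. It is submultiplicative under composition.

### 2.2. A Test Function Without Density Ratios

Changes in the means of test functions capture the discrepancy that WSW target. Let $\mu^-$ and $\mu^+$ be laws of a transition, with state-action marginals $\omega^\pm$ and kernels $p^\pm$. For $|h|\le1$, put $h^\pm(s,a)=\int h(s')p^\pm(ds'|s,a)$. With reference measure $g=(\omega^-+\omega^+)/2$, the discrepancy in their Equation 2 is $D=\int|h^+-h^-|\,dg$.

**Proposition 2.1.** *Let $\hat h^\pm$ take values in $[-1,1]$, and put $e=\int(|\hat h^+-h^+|+|\hat h^--h^-|)\,dg$. Then*
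$$f(s,a,s')=\tfrac12\operatorname{sgn}\{(\hat h^+-\hat h^-)(s,a)\}\,\big\{h(s')-\tfrac12(\hat h^++\hat h^-)(s,a)\big\}$$
*satisfies $|f|\le1$ and $\mu^+f-\mu^-f\ge(D-3e)/2$.*

Thus a transition model with error $e\le D/6$ retains a quarter of the discrepancy. The marginals need not be estimated.

## 3. Method

### 3.1. Random Cropping

Independently of the data, draw i.i.d. offsets $U_1,\dots,U_N$, uniform on $[0,2m)$. Keep only the windows
$$Y_{i,j}=X_{i,j+U_i},\qquad 0\le j\le T-2m.$$
A window of a stationary sequence carries no information about its offset. A change shared by the subjects does carry such information. We therefore use statistics $\Gamma(u)$ that score how well a candidate offset vector $u$ fits the windows.

### 3.2. Test Statistics

Assume $K\ge8$ and $N\ge2$. Put $\mathcal K=\{3,\dots,K-4\}$ and $G_i(s,s';f)=\sum_{j=s}^{s'-1}f(Y_{i,j})$. Ties in maximizers and minimizers are broken by a fixed rule.

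*A statistic for many subjects.* Let $v_i=u_i\bmod m$. Let $\xi_i=1$ if $u_i\ge m$ and $\xi_i=-1$ otherwise. With $M_i=G_i(km-v_i,km-v_i+m;f)$ and $\bar M$ their average, define
$$\Gamma_1(u)=\max_{k\in\mathcal K,\,f\in\mathcal F}\frac{\sum_i\xi_i(M_i-\bar M)}{\{\sum_i(M_i-\bar M)^2\}^{1/2}},$$
where $0/0=0$. At $u=U$, the sum $M_i$ covers $I_k$ when $\xi_i=-1$ and $I_{k+1}$ when $\xi_i=1$.

*A statistic for few subjects.* Each subject marks a landmark in its own window, and we check whether the offsets align the landmarks. Put
$$D_i(s;f)=G_i(s,s+m;f)-G_i(s-m,s;f),\qquad J_k=[(k-2)m,(k+1)m].$$
Split the subjects into two folds of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. For $k\in\mathcal K$, let $\hat f_{i,k}\in\mathcal F$ maximize $\sum_{i'}\max_{s\in J_k}D_{i'}(s;f)$, where $i'$ ranges over the fold not containing $i$. The landmarks for abrupt changes are
$$V_{i,k}=\arg\max_{s\in J_k}D_i(s;\hat f_{i,k}).$$
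For gradual changes, set $V_{1,0}=0$ and, for $i\ge2$,
$$V_{i,0}=\arg\min_{|z|<2m}\ \max_{k<k'\in\mathcal K,\,f\in\mathcal F}\big|G_i(km+z,k'm+z;f)-G_1(km,k'm;f)\big|.$$
All landmarks depend on the windows only. Define
$$\Gamma_2(u)=-\min_{k\in\mathcal K\cup\{0\}}\sum_{i=2}^N|V_{i,k}+u_i-V_{1,k}-u_1|.$$

### 3.3. Resampling for the p-value

Set $U^0=U$ and draw independent copies $U^1,\dots,U^Q$. We combine the statistics through their smaller rank, following Westfall and Young (1993):
$$R^q=\min_{s=1,2}\#\{0\le q'\le Q:\Gamma_s(U^{q'})\ge\Gamma_s(U^q)\}.$$
With an independent $\vartheta$ uniform on $[0,1]$, let
$$\hat p=\frac{\#\{q:R^q<R^0\}+\vartheta\,\#\{q:R^q=R^0\}}{Q+1}.\tag{1}$$

**Algorithm 1** Cropping test

1. **Input:** the trajectories, $\mathcal F$, $m$, $Q$ and $\alpha$.
2. Draw $U$, form the windows and compute the landmarks.
3. Keeping the windows fixed, evaluate $\Gamma_1$ and $\Gamma_2$ at $U^0,\dots,U^Q$.
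4. Compute $\hat p$ by (1), and reject if $\hat p\le\alpha$.

### 3.4. Theoretical Analysis

The size property needs one condition.

**Condition 3.1.** Under $H_0$, the sequence $\{X_{1,j}\}_j$ is strictly stationary.

This is C3.3 of WSW with a time-invariant behavior policy. A change of policy is their own example of a violation of C3.3.

**Theorem 3.2** (Size). *Under $H_0$ and Condition 3.1, $\mathbb P(\hat p\le\alpha)=\alpha$ for every $\alpha\in[0,1]$ and all $N,T,B,Q$. The same holds when $\Gamma_1,\Gamma_2$ are any measurable functions of the windows and $u$.*

In particular, one may apply WSW's statistic, with arbitrarily poor nuisance estimators, to the array $Y_{i,j-u_i}$, $2m-1\le j\le T-2m$. At $u=U$ this array is the original data with both ends trimmed.

For power, consider MDPs with a time-invariant Markov behavior policy, any initial law, and mixing time at most an integer $\ell\ge1$. The last requirement means that each kernel from $S_j$ to $S_{j+\ell}$ has Dobrushin coefficient at most $1/2$. We use two classes of such models.

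- **Abrupt changes, $\mathcal C_1(\delta,\ell)$.** For some $\tau\in[4m,T-4m]$, the kernel is constant on $[\tau-4m,\tau)$ and on $[\tau,\tau+4m)$. Moreover, $\max_{f\in\mathcal F}(\mu_{k+1}f-\mu_{k-1}f)\ge\delta$, where $\tau\in I_k$.
- **Gradual changes, $\mathcal C_2(\delta,\ell)$.** There are $f\in\mathcal F$ and two time intervals of length $8m$ such that $\mathbb Ef(X_{1,j'})-\mathbb Ef(X_{1,j})\ge\delta$ for all $j$ in the earlier interval and $j'$ in the later one.

Both classes allow any number of further changes. For $\nu\in\{1,2\}$, write
$$\Psi_\nu=\alpha^{-\nu/(N-1)}-1+\frac{\log B}{N}.$$

**Theorem 3.3** (Power). *Let $N\ge2$, $K\ge8$, $0<\alpha\le1/8$, $Q\ge4/\alpha$ and $\beta\in(0,1)$. There is $C=C(K,\beta)$ such that $\mathbb P(\hat p\le\alpha)\ge1-\beta$*

*(i) throughout $\mathcal C_1(\delta,\ell)$, if $\delta^2\ge C\ell\Psi_1/T$;*

*(ii) throughout $\mathcal C_2(\delta,\ell)$, if $\delta^2\ge C\log(eB)\,\ell\Psi_2/T$.*

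The test uses neither $\delta$ nor $\ell$, and it is consistent when either $N$ or $T$ diverges. The next theorem shows that no valid test does better, even if validity is demanded only at uniformly ergodic null models.

**Theorem 3.4** (Lower bound). *Let $K\ge30$, $\ell\le m$, $0<\alpha\le1/8$, $0<\delta\le1/6$ and $\nu\in\{1,2\}$. Take the state space $\{-1,1\}^B\times[0,1)$, and let $f_b$ be coordinate $b$ of the next state. Let $\phi$ be a possibly randomized test with level $\alpha$ at every uniformly ergodic model satisfying $H_0$ and Condition 3.1. There is $c=c(K)>0$ such that:*

*(i) if $N\ge2$ and $\delta^2\le c\ell\Psi_\nu/T$, the power of $\phi$ is below $1/2$ somewhere in $\mathcal C_\nu(\delta,\ell)$;*

*(ii) if $N=1$, its power is at most $6\alpha$ somewhere in that class;*

*(iii) if $\phi$ keeps its level when Condition 3.1 is dropped, its power is at most $\alpha$ somewhere in that class, for every $N$.*

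We make two remarks. First, when $N\gtrsim\log(1/\alpha)$, the abrupt boundary is $\ell\log(B/\alpha)/(NT)$. Step 2 of Appendix C shows that this much signal is needed even when the null model is known completely. Second, with fewer subjects the dependence on $1/\alpha$ becomes polynomial. For $N=2$ and bounded $B$, the required order of $T\delta^2/\ell$ is $\alpha^{-1}$ for abrupt changes and $\alpha^{-2}$ for gradual ones.

## 4. Changing Behavior Policies

By Theorem 3.4(iii), some quantitative assumption must replace Condition 3.1 if it is dropped. We use known assignment probabilities, as in a micro-randomized trial, and a mixing bound. The action space is finite and the initial law is arbitrary.

**Condition 4.1.** The probability $b_{i,j}(a)$ of action $a$ given the subject's history is known. It satisfies $b_{i,j}(a)\ge\eta\,\pi(a|S_{i,j})$ for a known time-invariant policy $\pi$ and a known $\eta\in(0,1)$.

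**Condition 4.2.** For a known $\rho\in(0,1)$ and every $j$, the state kernel induced by $p_j$ and $\pi$ has Dobrushin coefficient at most $\rho$.

Given the data, mark each step independently with probability $\eta\pi(A_{i,j}|S_{i,j})/b_{i,j}(A_{i,j})$. A *run* is an unmarked step followed by $L+1$ marked steps of the same subject, all in one block. Let $n_k$ be the number of runs in $I_k$, and let $\hat\mu_kf$ be the average of $f$ over their last transitions. Put
$$w_k=2\rho^L+\sqrt{2\log(2BK/\alpha)/n_k}.$$
Reject if $\hat\mu_{k'}f-\hat\mu_kf>w_k+w_{k'}$ for some $f\in\mathcal F$ and some $k,k'$ with $n_k,n_{k'}>0$.

Let $\mu_p^\pi$ be the stationary law of a transition under $p$ and $\pi$. Let $\mathcal C_3(\delta)$ contain the models satisfying Conditions 4.1 and 4.2 whose kernel is some $p^-$ throughout one block and some $p^+$ throughout another, with $\max_{f\in\mathcal F}(\mu^\pi_{p^+}f-\mu^\pi_{p^-}f)\ge\delta$. Write $\zeta=\log\eta/\log\rho$.

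**Theorem 4.3** (Changing policies). *Let $N\ge1$, $0<\alpha\le1/8$ and $\beta\in(0,1)$.*

*(i) Under $H_0$ and Conditions 4.1 and 4.2, the test rejects with probability at most $\alpha$, for every integer $L\ge0$.*

*(ii) Put $x=\log(B/\alpha)/(NT)$. Let $L\ge0$ be the least integer with $(\eta\rho^2)^L\le x$, and suppose $m\ge2L+2$. The power is at least $1-\beta$ throughout $\mathcal C_3(\delta)$ if $\delta\ge C(K,\beta,\eta,\rho)\,x^{1/(2+\zeta)}$.*

*(iii) Take the state space and test function of Theorem 3.4 with $B=1$, and two actions. There are policies $b,\pi$ satisfying Condition 4.1 for which every test with the guarantee in (i) has power below $1/2$ somewhere in $\mathcal C_3(\delta)$, whenever $\delta\le\rho(1-\rho)(4NT)^{-1/(2+\zeta)}$.*

Hu and Wager (2023) found this exponent for policy evaluation with partially observed states. Part (iii) shows that it governs stationarity testing even when the state is fully observed.

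## 5. Discussion

Under the sampling assumption of WSW's theorem, nuisance rates and ergodicity play no role in validity. Machine learning is needed only to propose test functions. The price of validity without a known mixing rate is that $\log(1/\alpha)/N$ becomes $\alpha^{-\nu/(N-1)}-1$.

Some limitations remain. The bounds for gradual changes differ by a factor $\log(eB)$, and Theorem 4.3 is shown to be sharp only for fixed $\alpha$ and $B$. Constants and their dependence on $K$ are not optimized, and we report no simulations. Both tests are randomized. A rejection by Algorithm 1 contradicts $H_0$ and Condition 3.1 jointly, so it should not be used across a policy change.

## A. Proofs for Proposition 2.1 and Theorem 3.2

*Proof of Proposition 2.1.* Let $\sigma=\operatorname{sgn}(\hat h^+-\hat h^-)$ and $e^\pm=\hat h^\pm-h^\pm$. Integrating out $s'$ gives
$$2(\mu^+f-\mu^-f)=\int\sigma(h^+-h^-)\,dg-\frac12\int\sigma(e^++e^-)\,d(\omega^+-\omega^-).$$
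Since $\sigma(h^+-h^-)\ge|h^+-h^-|-2|e^+-e^-|$, the first term is at least $D-2e$. Since $|\omega^+-\omega^-|\le2g$, the second has absolute value at most $e$. ∎

*Proof of Theorem 3.2.* By stationarity, the law of the window $Y_i$ given $U_i=u$ does not depend on $u$. The pairs $(Y_i,U_i)$ are independent, so $U$ is independent of the collection of windows. Given the windows, $U^0,\dots,U^Q$ are therefore i.i.d., and $R^0,\dots,R^Q$ are exchangeable. Condition on the multiset of these ranks. Its tie classes divide $[0,1]$ into intervals whose lengths are their relative sizes. The p-value falls in each interval with probability equal to its length, and is uniform within it. ∎

## B. Proof for Theorem 3.3

Constants $c,C$ depend only on $K$ and $\beta$ and may change between occurrences. We may assume $\delta\le2$, since otherwise the classes are empty. Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a time interval $I$, put
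$$\Sigma_i(I,f)=\sum_{j\in I}\{f(X_{i,j})-\mathbb Ef(X_{i,j})\},\qquad \Omega_i(I,f)=\max_{\text{intervals }I'\subseteq I}|\Sigma_i(I',f)|.$$
The following lemma is standard (compare Paulin, 2015).

**Lemma B.1.** *If the mixing time is at most $\ell$, then $\mathbb Ee^{\lambda\Sigma_i(I,f)}\le e^{9\lambda^2\ell|I|}$ for all real $\lambda$, and $\|\Omega_i(I,f)\|_{\psi_2}\le C\sqrt{\ell|I|}$.*

*Proof.* For $|I|\le\ell$, the first claim is Hoeffding's lemma. Otherwise, cut $I$ into at most $2|I|/\ell$ pieces of length at most $\ell$, and take the Doob martingale that reveals one piece at a time. Given the state at the end of a piece, the expected sum of all later terms has oscillation at most $\sum_{d\ge0}2\cdot2^{-\lfloor d/\ell\rfloor}=4\ell$. Each increment thus has conditional range at most $6\ell$, and Hoeffding's lemma gives the first claim.

Every subinterval is a disjoint union of dyadic intervals, with at most two of each length. A maximum of $n$ sub-Gaussian variables has norm at most $C\sqrt{\log(1+n)}$ times the largest individual norm. Hence $\|\Omega_i\|_{\psi_2}\le C\sum_{s\ge0}\sqrt{(s+1)2^{-s}\ell|I|}$. ∎

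**Step 1.** It suffices to find $s\in\{1,2\}$ and a number $y$ such that
$$\mathbb P\{\Gamma_s(U)\ge y\}\ge1-\beta/2,\qquad \mathbb P\{\Gamma_s(U^1)\ge y\}\le\alpha\beta/8.\tag{2}$$
Indeed, by Markov's inequality, at most $Q\alpha/4$ resampled values reach $y$, except with probability $\beta/2$. So $R^0\le1+Q\alpha/4$ with probability at least $1-\beta$. For each statistic, at most $r$ indices have rank at most $r$. On this event, therefore, $\hat p\le2R^0/(Q+1)\le\alpha$.

**Step 2.** We first treat $N\ge C_0\log(B/\alpha)$, where $C_0$ is a large constant. Given the windows and the remainders $v_i$, the resampled signs are independent and symmetric. Hoeffding's inequality gives $\mathbb P\{\Gamma_1(U^1)\ge y\}\le2BKe^{-y^2/2}$. The second part of (2) follows with
$$y^2=2\log\{16BK/(\alpha\beta)\}\le C\log(B/\alpha).$$

In either class, there are $k\in\mathcal K$ and $f\in\mathcal F$ with $d:=m(\mu_{k+1}f-\mu_kf)\ge m\delta/K$. For $\mathcal C_2$, this uses the fact that each interval of length $8m$ contains seven consecutive blocks, the middle one having its index in $\mathcal K$.

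For this pair and $u=U$, we have $M_i=\text{const}+d\xi_i/2+\varepsilon_i$. Given $\xi$, the $\varepsilon_i$ are independent and centered, with variance at most $18\ell m$ by Lemma B.1. Put $\sigma^2=108\ell m/\beta$. By Markov's inequality, with probability at least $1-2/N-\beta/3\ge1-\beta/2$,
$$\bar\xi^2\le\tfrac12,\qquad\Big|\sum_i(\xi_i-\bar\xi)\varepsilon_i\Big|\le\sigma\sqrt N,\qquad\sum_i\varepsilon_i^2\le N\sigma^2.$$
The numerator of $\Gamma_1$ at $(k,f)$ is then at least $Nd/4-\sigma\sqrt N$, and the denominator is at most $\sqrt N(d/2+\sigma)$. If $d\sqrt N\ge8\sigma$, it follows that
$$\Gamma_1(U)\ge\tfrac1{12}\min\{\sqrt N,\ d\sqrt N/\sigma\}.$$
Now $Nd^2/\sigma^2\ge cNT\delta^2/\ell$ and $N\Psi_\nu\ge\log(B/\alpha)$. So (2) holds once $C_0$ and the constant in the theorem are large enough.

**Step 3.** From now on $N<C_0\log(B/\alpha)$. Then $\Psi_\nu\ge1/C_0$, so $1+\Psi_\nu\le(1+C_0)\Psi_\nu$. For a constant $C_1$ as large as we wish, the hypotheses of (i) and (ii) imply, respectively,
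$$\frac{m\delta^2}{\ell}\ge C_1\Big(\alpha^{-1/(N-1)}+\frac{\log B}{N}\Big),\qquad\frac{m\delta^2}{\ell}\ge C_1\log(eB)\,\alpha^{-2/(N-1)}.\tag{3}$$

Let $n=N-1$ and $r\ge1$. The number of $z\in\mathbb Z^n$ with $\|z\|_1\le nr$ is at most $e^n(\sum_{t\in\mathbb Z}e^{-|t|/r})^n\le(3er)^n$. Given the windows and $U^1_1$, each vector of landmark differences takes any particular value with probability at most $(2m)^{-n}$. Hence
$$\mathbb P\{\Gamma_2(U^1)\ge-nr\}\le K\Big(\frac{3er}{2m}\Big)^n.$$
This is at most $\alpha\beta/8$ when $r\le cm\alpha^{1/(N-1)}$. By (3), it remains to show that $\Gamma_2(U)\ge-nr$ with probability at least $1-\beta/2$, where
$$r=C\ell/\delta^2\ \text{ on }\mathcal C_1,\qquad r=C\sqrt{\ell T\log(eB)}/\delta\ \text{ on }\mathcal C_2,\tag{4}$$
and $C\ge4$ does not depend on $C_1$.

**Step 4.** Consider $\mathcal C_1$, with $\tau\in I_k$, so that $k\in\mathcal K$. We show that the selected test functions have large jumps.

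Let $a_j=\mathbb Ef(X_{1,j})$. Suppose the state kernel equals $P$ on $[t_0,t_1)$. For $j$ in this interval, the laws of $S_j$ and $S_{t_1-1}$ are both images under $P^{j-t_0}$. Therefore $|a_j-a_{t_1-1}|\le2\cdot2^{-\lfloor(j-t_0)/\ell\rfloor}$, and these errors sum to at most $4\ell$.

On $I=[\tau-4m,\tau+4m)$, the sequence $a_j$ thus differs from a step function by a total of at most $8\ell$. The jump at $\tau$ is $\Delta(f)=a_{\tau+4m-1}-a_{\tau-1}$. In particular, $\max_f\Delta(f)\ge\delta-8\ell/m$.

For $s\in J_k$, the calendar time $t=s+U_i$ satisfies $|t-\tau|\le3m$, and $t=\tau$ for one such $s$. We have
$$D_i(s;f)=\Delta(f)(m-|t-\tau|)_++e(t;f)+\mathcal E_i(t;f),\tag{5}$$
where $|e(t;f)|\le8\ell$ and $\mathcal E_i(t;f)=\Sigma_i([t,t+m),f)-\Sigma_i([t-m,t),f)$. Note that $|\mathcal E_i(t;f)|\le2\Omega_i(I,f)$.

The $\Omega_i(I,f)$ are independent over $i$, and each fold has at least $N/3$ subjects. Apply Lemma B.1 and a union bound over both folds and all $f$. With probability at least $1-\beta/4$, every fold average of $\Omega_i(I,f)$ is at most
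$$\bar\Omega=C\sqrt{\ell m}\,\{1+\sqrt{(\log B)/N}\}.$$
On this event, compare the selection criterion at $\hat f_{i,k}$ with its value at a maximizer of $\Delta$. By (5) and (3), for every $i$,
$$\Delta(\hat f_{i,k})_+\ge\delta-24\ell/m-4\bar\Omega/m\ge\delta/2.$$
Here we used $\ell/m\le\delta^2/C_1\le2\delta/C_1$.

**Step 5.** The function $\hat f_{i,k}$ is independent of subject $i$ and its offset. Condition on $\hat f_{i,k}=f$ with $\Delta(f)\ge\delta/2$. Put $\hat t=V_{i,k}+U_i$ and $d_i=|\hat t-\tau|\le3m$. Since $\min(d_i,m)\ge d_i/3$, maximality and (5) give
$$\delta d_i/6\le16\ell+|\mathcal E_i(\hat t;f)-\mathcal E_i(\tau;f)|.$$
The last difference is a combination, with coefficients $1,-2,1$, of centered sums of length $d_i$ adjacent to $\tau-m$, $\tau$ and $\tau+m$.

Let $z\ge z_0:=384\ell/\delta^2$, so that $16\ell\le\delta z/12$. On the event $z<d_i\le2z$, the difference is at least $\delta z/12$. Lemma B.1 then yields
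$$\mathbb P(z<d_i\le2z)\le2\exp(-c\delta^2z/\ell).$$
Summing over $z=z_0,2z_0,4z_0,\dots$ shows that $\mathbb E[d_i\mathbf 1\{\Delta(\hat f_{i,k})\ge\delta/2\}]\le C\ell/\delta^2$. Finally, $-\Gamma_2(U)\le\sum_{i\ge2}(d_i+d_1)$. Markov's inequality and Step 4 establish (4) on $\mathcal C_1$.

**Step 6.** Consider $\mathcal C_2$. Put $\Omega_i^*=\max_f\Omega_i([0,T),f)$, so that $\mathbb E\Omega_i^*\le C\sqrt{\ell T\log(eB)}$. At $z_i=U_1-U_i$, the two sums in the definition of $V_{i,0}$ cover the same calendar times. The criterion there is at most $\Omega_i^*+\Omega_1^*$.

Choose $k<k'$ in $\mathcal K$ such that the two defining intervals contain $[(k-3)m,(k+4)m)$ and $[(k'-3)m,(k'+4)m)$. Within the range $|z|<2m$, increasing $z$ by one removes a term from the earlier interval and adds a term from the later one. For the defining $f$, this raises the mean by at least $\delta$. The criterion at $z$ is thus at least $\delta|z-z_i|-\Omega_i^*-\Omega_1^*$. Consequently,
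$$|V_{i,0}+U_i-U_1|\le2(\Omega_i^*+\Omega_1^*)/\delta.$$
Summing over $i$ and applying Markov's inequality establishes (4) on $\mathcal C_2$. ∎

## C. Proof for Theorem 3.4

**Lemma C.1.** *Consider an MDP with finite state $(Z,H)$ and a behavior policy that ignores the states. Let $\mathbb P$ be the law of $N$ trajectories after every $H_{i,j}$ is replaced by an independent uniform $W_{i,j}\in[0,1)$. Then $\mathbb P$ is a total variation limit of mixtures of data laws of MDPs with state $(Z,W)$. Each of these MDPs has the same law of $(Z,A)$ as the original. Each also inherits its stationarity, any equalities among its kernels, and any bounds on its Dobrushin coefficients.*

*Proof.* Let $H$ take values in $\mathcal H$. Cut $[0,1)$ into $|\mathcal H|M$ equal cells, and let $\Pi$ be a bijection from $\mathcal H\times\{1,\dots,M\}$ to the cells. Draw i.i.d. uniform labels $\lambda_{i,j}\in\{1,\dots,M\}$, and draw $W_{i,j}$ uniformly from the cell $\Pi(H_{i,j},\lambda_{i,j})$. For fixed $\Pi$, the variable $W$ determines $H$ and is generated from it by a fixed channel. So $(Z,W)$ is a Markov state with the stated properties.

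Now draw $\Pi$ uniformly, and put $n=N(T+1)$. The labels are distinct except with probability $n^2/(2M)$. When they are distinct, the visited cells form a uniform sample without replacement, independent of $(Z,A,H)$. This is within $n^2/(2M)$ of sampling with replacement. Let $M\to\infty$. ∎

We also use the Cauchy–Schwarz bound
$$(P\phi)^2\le(P'\phi)\,\mathbb E_{P'}(dP/dP')^2,\qquad0\le\phi\le1,\tag{6}$$
where the likelihood ratio may be computed after revealing additional variables.

**Step 1.** We construct the alternatives, using a single action. Put $a=3\delta\le1/2$ and $\kappa=2a^2/\ell$. Define $\varphi(t)=\mathbf 1\{t\ge0\}$ if $\nu=1$, and $\varphi(t)=\min(1,t_+/m)$ if $\nu=2$.

Under $P_{\tau,b}$, the $W_j$ are i.i.d. uniform and $Z_0$ is uniform on $\{-1,1\}^B$. At step $j$, the vector $Z$ is kept with probability $1-1/\ell$. Otherwise it is redrawn with independent coordinates, of which coordinate $b$ has mean $a\varphi(j-\tau)$ and the rest have mean zero. The mixing time is at most $\ell$, because $(1-1/\ell)^\ell\le1/2$.

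Let $\mathcal T=[8m,T-10m]$, so that $|\mathcal T|\ge T/3$. We claim that $P_{\tau,b}\in\mathcal C_\nu(\delta,\ell)$ for $\tau\in\mathcal T$. The mean of $f_b$ is zero before $\tau$. If $\nu=1$ and $\tau\in I_k$, then $\ell\le m$ gives
$$\mu_{k+1}f_b\ge\frac am\sum_{t=1}^m(1-e^{-t/m})\ge a/e\ge\delta.$$
If $\nu=2$, the mean is at least $a(1-1/e)\ge\delta$ throughout $[\tau+2m,\tau+10m)$.

We compute likelihood ratios after revealing the redraw times and the redrawn values. For redraw means $x,x'\in[0,1/2]$, the second moment of the one-step ratio is
$$1+\frac{(x-x')^2}{\ell(1-x'^2)}\le\exp\{2(x-x')^2/\ell\}.\tag{7}$$

**Step 2.** To prove (i), suppose that $\phi$ has power at least $1/2$ at every $P_{\tau,b}^{\otimes N}$ with $\tau\in\mathcal T$. The model with $a=0$ is a stationary, uniformly ergodic null model. Under it, the product of the likelihood ratios for two different $b$ has expectation one. Apply (6) and (7) to the uniform mixture over $b$:
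$$\tfrac14\le\alpha\{1+(e^{NT\kappa}-1)/B\}.$$
Since $\alpha\le1/8$, we get $e^{NT\kappa}\ge1+B/(8\alpha)\ge(B/\alpha)^{1/3}$. That is,
$$\log(B/\alpha)/N\le3T\kappa.\tag{8}$$

**Step 3.** We build a null model with a hidden clock $H\in[-T,T)$. From $H<T-1$, update $Z$ as in Step 1 with $b=1$ and redraw mean $a\varphi(H)$, then increase $H$ by one. From $H=T-1$, move to $H=-T$ and draw $Z$ uniformly. This kernel is time-homogeneous.

An invariant law is obtained by starting at $H=-T$ with uniform $Z$ and running for a uniform number of steps in $[0,2T)$. Under this law $H_0$ is uniform. Given $H_0=-\tau$ with $\tau\in\mathcal T$, the path of $Z$ has the same law as under $P_{\tau,1}$.

Mix the kernel with its invariant law, giving the latter weight $\epsilon$. The result is stationary and uniformly ergodic, and the data law changes by at most $NT\epsilon$. Applying Lemma C.1 and letting $\epsilon\to0$ gives
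$$\alpha\ge(2T)^{-N}\sum_{\tau_1,\dots,\tau_N\in\mathcal T}\Big(\bigotimes_{i=1}^NP_{\tau_i,1}\Big)\phi.\tag{9}$$
This inequality uses only the level of $\phi$. For $N=1$ it proves (ii). Starting the clock at a fixed $-\tau$ instead gives $\alpha\ge P_{\tau,1}^{\otimes N}\phi$, which proves (iii).

**Step 4.** For an integer $0\le d\le m$, the differences $\varphi(t)-\varphi(t-d)$ are nonnegative and sum to $d$. Each is at most $(d/m)^{\nu-1}$, so their squares sum to at most $m(d/m)^\nu$. Choose
$$r=\min\{m,\lceil m(m\kappa)^{-1/\nu}\rceil\}.$$
By (7), the ratio $dP_{\tau,1}/dP_{\tau',1}$ has second moment at most $e$ whenever $|\tau-\tau'|<r$.

Suppose all $\tau_i$ lie in one interval of length $r$. Comparing with $P_{\tau_1,1}^{\otimes N}$ through (6) shows that the corresponding term of (9) is at least $e^{-(N-1)}/4$. The set $\mathcal T$ contains at least $T/(6r)$ disjoint intervals of length $r$, each contributing $r^N$ terms. Hence
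$$\alpha\ge\frac1{48}\Big(\frac{r}{2eT}\Big)^{N-1}.$$
Since $T/r\le(K+1)\max\{1,(m\kappa)^{1/\nu}\}$, it follows that
$$\alpha^{-\nu/(N-1)}\le C_K\max(1,m\kappa),\qquad C_K=\{96e(K+1)\}^2.$$
If $m\kappa\ge1$, the left side is at most $C_KT\kappa$. Otherwise, $e^x-1\le xe^x$ and (8) give
$$\alpha^{-\nu/(N-1)}-1\le4C_K\log(1/\alpha)/N\le12C_KT\kappa.$$
In both cases, using (8) again, $\Psi_\nu\le(12C_K+3)T\kappa=18(12C_K+3)T\delta^2/\ell$. This contradicts the hypothesis of (i) when $c$ is small. ∎

## D. Proof for Theorem 4.3

**Step 1.** Given the past and the current state $s$, a step is marked and has action $a$ with probability $\eta\pi(a|s)$. The same joint law therefore arises if all marks are drawn first, as i.i.d. Bernoulli$(\eta)$ variables. Actions are then drawn from $\pi$ at marked steps and from $(b_{i,j}-\eta\pi)/(1-\eta)$ at the others.

Condition on all marks, and consider a block on which the kernel is $p$. Distinct runs are disjoint. Given the history at the first marked step of a run, its last transition has a law within $\rho^L$ of $\mu_p^\pi$ in total variation. Order the runs by subject and then by time. The Azuma–Hoeffding inequality gives, for $y>0$,
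$$\mathbb P(\hat\mu_kf-\mu_p^\pi f>2\rho^L+y\mid\text{marks})\le e^{-n_ky^2/2}.\tag{10}$$
The set $\mathcal F$ is closed under negation, so a union bound over $k$ and $f$ proves (i).

**Step 2.** For (ii), constants may also depend on $\eta$ and $\rho$. We may assume $\delta\le2$ and $x<1$. The choice of $L$ gives $\eta\rho^2x<(\eta\rho^2)^L\le x$, and in particular $\rho^L\le x^{1/(2+\zeta)}$. Thus
$$\mathbb En_k=N(m-L-1)(1-\eta)\eta^{L+1}\ge c\log(B/\alpha)\rho^{-2L}.$$
Two run indicators are either independent or mutually exclusive, so $\operatorname{Var}(n_k)\le\mathbb En_k$. The inequalities $2\ge\delta\ge C\rho^L$ make $\mathbb En_k$ large when $C$ is large. By Chebyshev's inequality, $n_k\ge\mathbb En_k/2$ in both defining blocks with probability at least $1-\beta/2$.

On this event both thresholds are at most $C'\rho^L$. By (10), so are both estimation errors for the defining $f$, except with probability $\beta/2$. The constant $C'$ does not depend on $C$, and taking $C>4C'$ proves (ii).

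**Step 3.** For (iii), let $\pi$ always choose action $0$. The behavior policy chooses $0$ before time $m$. From time $m$ on, it chooses $0$ with probability $\eta$, independently at each step. Let $L\ge1$ now be the least integer with $NT(\eta\rho^2)^L\le1/4$. Then $\rho^L\ge\rho(4NT)^{-1/(2+\zeta)}$.

The hidden state consists of a counter $H\in[0,L)$ and a flag $E\in\{0,1\}$. For $\iota\in\{0,1\}$, define a kernel $p^\iota$ as follows.

- A step succeeds with probability $\rho$ under action $0$, and never under action $1$.
- A success adds one to $H$ modulo $L$. A failure sends $H$ to $0$.
- If the new counter is $0$, the flag is set to $\iota$. Otherwise it is unchanged.
- A success from $(H,E)=(L-1,1)$ is called a *firing*. The next $Z$ equals $1$ after a firing and is uniform on $\{-1,1\}$ otherwise.

A failure erases the state, so Condition 4.2 holds. Under $\pi$, the stationary probability of $H=h$ is proportional to $\rho^h$, and $E=\iota$. Hence $\mu^\pi_{p^0}f_1=0$ and $\mu^\pi_{p^1}f_1\ge(1-\rho)\rho^L\ge\delta$.

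The null model uses $p^1$ throughout. The alternative uses $p^1$ before time $m$ and $p^0$ from then on. Both start from $(H,E)=(0,1)$ with uniform $Z$. Let $\mathbb P_0$ and $\mathbb P_1$ be their data laws with the hidden states replaced by independent uniforms. By Lemma C.1, they are limits of mixtures of admissible null models and of members of $\mathcal C_3(\delta)$, respectively.

**Step 4.** For one subject, reveal the first time after $m$ at which $H=0$, together with the path of $(Z,A,H)$ up to that time. This information has the same law in both models. Afterwards the $Z$'s are independent and uniform under $\mathbb P_1$.

The likelihood ratio of the null to the alternative is therefore the average, over the success coins, of $\prod_j(1+F_jZ_{j+1})$. Here $j$ ranges over the remaining steps and $F_j$ indicates a firing under the null. Its second moment is $\mathbb E\prod_j(1+F_jF_j')$, where $F'$ uses the same actions and independent coins.

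Expand the product. Joint firings at $t$ specified times require $t$ disjoint stretches of $L$ steps, each step having action $0$ and two successful coins. This has probability at most $(\eta\rho^2)^{Lt}$. Multiplying over subjects,
$$\mathbb E_{\mathbb P_1}(d\mathbb P_0/d\mathbb P_1)^2\le\{1+(\eta\rho^2)^L\}^{NT}\le e^{1/4}.$$
Applying (6) to $1-\phi$ gives $1-\mathbb P_1\phi\ge(7/8)^2e^{-1/4}>1/2$. Hence $\phi$ has power below $1/2$ at some member of $\mathcal C_3(\delta)$. ∎
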